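\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=3cm,bottom=2cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\J}{\mathscr J}
\newcommand{\I}{\mathscr I}
\newcommand{\cL}{\mathcal L}
\newcommand{\Wo}{\overset{\circ}{W}{}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of the Abdulla--Cosgrove Convergence Theorem for the
Optimal Control of Multiphase Stefan-type Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
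Abdulla and Cosgrove studied a multiphase Stefan-type equation on a bounded
Lipschitz domain, controlled by a bounded source, with a quadratic terminal
cost. They proved that an optimal control exists and that an implicit
finite-difference discretization converges in functional and in control. We
give a short self-contained proof. One explicit test function replaces their
adjoint parabolic problem, one averaging formula replaces their comparison of
interpolations, and one pointwise inequality both solves and bounds the scheme.
We work under their hypotheses and make explicit that the initial temperature
has zero trace; we show that otherwise no weak solution exists. Their
restriction on the ratio of the mesh steps and their spatial Lipschitz
condition on the leading coefficients are not needed.
\end{abstract}

{\bf Key words}: Stefan problem, optimal control, maximal monotone graph,
finite differences, Oleinik's test function, convergence in functional and in
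control.

{\bf AMS subject classifications}: 35R35, 35K20, 49J20, 49M25, 65M06, 65M12

\section{Introduction}

\subsection{Optimal Control Problem}\label{problem}

Fix $T>0$ and a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$, and put
$D=\Omega\times(0,T]$, $S=\partial\Omega\times(0,T]$. The state equation is
\begin{equation}\label{PDE}
\frac{\partial\beta(v)}{\partial t}-\cL v-f\ni0\ \text{ in }D,\qquad
v(\cdot,0)=\Phi,\qquad v|_S=0,
\end{equation}
where
\[
\cL v=\sum_{i=1}^d(a_iv_{x_i}+b_iv)_{x_i}-\sum_{i=1}^dc_iv_{x_i}-rv,
\qquad a_i\ge a_0>0,
\]
and all coefficients depend on $(x,t)$. The maximal monotone graph $\beta$ has
vertical segments over the points $v^1<\dots<v^m$. On each complementary
interval it is a Lipschitz function with $\beta'\ge\bar b>0$. Thus $\beta$ is
bounded on bounded sets, and
\begin{equation}\label{mono}
(p-\tilde p)(y-\tilde y)\ge\bar b\,(y-\tilde y)^2
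\qquad\text{for }p\in\beta(y),\ \tilde p\in\beta(\tilde y).
\end{equation}
One may think of $v$ as temperature, of $\beta(v)$ as enthalpy, and of the
jumps of $\beta$ as latent heats.

Given $R>0$ and a target $\Gamma$, \emph{Problem $\mathcal I$} is to minimize
\[
\J(f)=\|v(\cdot,T;f)-\Gamma\|_{L_2(\Omega)}^2\quad\text{over}\quad
\F^R=\{f:\|f\|_{L_\infty(D)}\le R\},
\]
where $v(x,t;f)$ solves \eqref{PDE}. Abdulla and Cosgrove
\cite[Theorems 4 and 5]{AC} showed that this problem is solvable and is the
limit of its finite-difference discretizations. Our purpose is to prove these
two theorems more simply.

The weak formulation of the Stefan problem is due to Kamenomostskaya \cite{Kam}
and Oleinik \cite{Ole}; see also \cite{LSU}. Difference schemes with smoothed
coefficients appear in \cite{BSU}, and approximations of boundary control
problems in \cite{NT}. The work leading to \cite{AC} began in one space
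dimension \cite{AP1,AC1}, and Abdulla and Poggi \cite{AP} treated Problem
$\mathcal I$ for the Laplacian in every dimension. Droniou and Eymard \cite{DE}
proved uniform-in-time convergence of a wide class of schemes with rougher
data, for a fixed source and an operator without explicit time dependence or
lower order terms. The only earlier proof of the two theorems known to us is
that of \cite{AC}, which takes several long steps from \cite{AP}.

We keep the plan of \cite{AP,AC}: a uniform bound, an energy estimate obtained
by multiplying by the time difference, and compactness. We remove four pieces
of machinery.
\begin{itemize}
\item Uniqueness is proved in \cite{AC} by duality. This requires solving, in
$W_2^{2,1}$, a regularized adjoint equation with a measurable leading
coefficient, and estimating the solution uniformly in the regularization. We
insert one explicit function into the definition of weak solution
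(Proposition~\ref{unique}).
\item The scheme is solved in \cite{AC} by successive approximations under a
condition on $h/\tau$, with separate arguments for discrete uniqueness and for
the uniform bound. We obtain all three from one inequality at a maximum point
(Lemma~\ref{solve}, Theorem~\ref{max}).
\item Four interpolations are used in \cite{AC}, and they are compared by the
argument of \cite[Theorem 14]{AP}, which runs to about eight pages. We read the
scheme as an equation for a step function. The multilinear interpolation is a
moving average of that function, which gives all the comparison needed
(Corollary~\ref{interp}).
\item Vasil'ev's approximation criterion is not used. All assertions about
controls, including the weak continuity of $\J$, follow from a single passage
to the limit (Theorem~\ref{approx}).
\end{itemize}

The devices themselves are classical. Testing with the time integral of the
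difference of two solutions is Oleinik's method for the filtration equation
(see \cite[Chapter 5]{Vaz}), and is also standard for hyperbolic equations
\cite{Lad}. We add an exponential weight that absorbs $\partial_ta_i$ and the
lower order terms. Step function reconstructions are used in \cite{Lad,DE}, and
the averaging formula is the familiar fact that a hat function is the
convolution of two boxes. The limit enthalpy is identified by Minty's argument
\cite{Min}, as in \cite{EG}. The last step is the usual argument for
continuously convergent functionals \cite{DM}.

\subsection{Weak Solution of the Singular PDE}

Function spaces are denoted as in \cite{LSU}. In particular, $\Wo_2^{1,1}(D)$
consists of the functions with $v,v_t,v_{x_i}\in L_2(D)$ and zero trace on $S$.
We shall assume that the sets $\{\Phi=v^j\}$ are null, so that $\beta(\Phi)$ is
single-valued almost everywhere. The definition in \cite{AC} then reads as
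follows.

\begin{definition}\label{weakdef}
A function $v\in\Wo_2^{1,1}(D)\cap L_\infty(D)$ is a \emph{weak solution} of
\eqref{PDE} if there is a measurable $B$, with $B\in\beta(v)$ a.e., such that
\begin{equation}\label{weak}
\int_D\Big[-B\psi_t+\sum_i(a_iv_{x_i}+b_iv)\psi_{x_i}
+\Big(\sum_ic_iv_{x_i}+rv-f\Big)\psi\Big]dx\,dt
=\int_\Omega\beta(\Phi)\psi(x,0)\,dx
\end{equation}
for all $\psi\in\Wo_2^{1,1}(D)$ with $\psi(\cdot,T)=0$.
\end{definition}

By density, it is enough to verify \eqref{weak} for
$\psi\in C_0^\infty(\Omega\times(-\infty,T))$.

\subsection{Discrete Optimal Control Problem}

We use the discretization of \cite{AC}, written in terms of step functions. Let
$\D=(\tau,h)$ with $\tau=T/n$ and $h>0$. Put $t_k=k\tau$ and
$Q_\gamma=h\gamma+[0,h)^d$ for $\gamma\in\mathbb Z^d$. Let $\Omega_\D$ be the
union of the closed cubes $\overline Q_\gamma$ contained in $\overline\Omega$.
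Let $G_\D$ be the union of those $Q_\gamma$ whose corner $h\gamma$ is an
interior point of $\Omega_\D$. All $2^d$ cubes meeting at such a corner lie in
$\Omega_\D$, and
\begin{equation}\label{strip}
G_\D\supset\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2\sqrt d\,h\}.
\end{equation}
Let $X_\D$ be the finite-dimensional space of functions on $\R^d$ that are
constant on each $Q_\gamma$ and vanish outside $G_\D$. Regarding the value on
$Q_\gamma$ as the value at the node $h\gamma$, we identify $X_\D$ with the grid
functions on $\Omega_\D$ that vanish on $\partial\Omega_\D$.

For $g\in L_2(D)$, let $g^\D$ equal the mean of $g$ on each cell
$Q_\gamma\times(t_{k-1},t_k]$ with $Q_\gamma\subset\Omega_\D$, $1\le k\le n$,
and zero elsewhere. Functions on $\Omega$ are averaged over the cubes in the
same way. Averaging does not increase the $L_\infty$ norm, and $g^\D\to g$ in
$L_2$ as $\D\to0$. The \emph{discrete control set} is
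\[
\F^R_\D=\{f^\D:f\in\F^R\}\subset\F^R,
\]
and its elements are written $[f]_\D$. In this notation the map $\mathscr P_\D$
of \cite{AC} is the inclusion, and $\mathscr Q_\D f=f^\D$.

For any function $w$ put
\[
\delta_iw(x)=\frac{w(x+he_i)-w(x)}h,\qquad
\bar\delta_iw(x)=\frac{w(x)-w(x-he_i)}h,
\]
and define $\delta_t,\bar\delta_t$ likewise with step $\tau$. Set
\[
\cL_\D w=\sum_i\bar\delta_i\big(a_i^\D\delta_iw+b_i^\D w\big)
-\sum_ic_i^\D\delta_iw-r^\D w .
\]
Let $\beta_n$ be the convolution of $\beta$ with the standard mollifier
supported in $[-1/n,1/n]$. The functions $\beta_n$ are smooth, satisfy
$\beta_n'\ge\bar b$ by \eqref{mono}, and are bounded on bounded sets uniformly
in $n$. Moreover,
\begin{equation}\label{betan}
\beta_n(y_n)\to\beta(y)\quad\text{whenever }y_n\to y\notin\{v^1,\dots,v^m\}.
\end{equation}

\begin{definition}
A \emph{discrete state} for $[f]_\D\in\F_\D^R$ is a function $u$ on
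$\R^d\times(-\tau,T]$, equal to some $u^k\in X_\D$ for $t\in(t_{k-1},t_k]$,
$0\le k\le n$, such that $u^0=\Phi^\D$ on $G_\D$ and
\begin{equation}\label{scheme}
\bar\delta_t\beta_n(u)-\cL_\D u=[f]_\D\qquad\text{in }G_\D\times(0,T].
\end{equation}
\end{definition}

Multiplying \eqref{scheme} by an arbitrary $\eta\in X_\D$ and summing by parts
gives the equivalent identity used in \cite[Definition 3]{AC}. \emph{Problem
$\mathcal I_\D$} is to minimize
\[
\I_\D([f]_\D)=\|u^n-\Gamma^\D\|_{L_2(\Omega)}^2\quad\text{over }\F^R_\D .
\]
The \emph{multilinear interpolation} $V_\D$, called $V'_\D$ in \cite{AC}, is
the continuous function on $\R^d\times[0,T]$ that is affine in each variable on
each cell and satisfies $V_\D(h\gamma,t_k)=u^k(h\gamma)$.

\subsection{Main Results}

In addition to the conditions of Section~\ref{problem}, we assume
\begin{gather}
a_i,r\in L_\infty(D),\quad b_i,c_i\in W^{1,0}_\infty(D),\quad
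\mu(t):=\max_i\|\partial_ta_i(\cdot,t)\|_{L_\infty(\Omega)}\in L_1(0,T),
\label{H1}\\
\Gamma\in L_2(\Omega),\quad\Phi\in W_2^1(\Omega)\cap L_\infty(\Omega),\quad
|\{\Phi=v^j\}|=0\ \ (1\le j\le m),\label{H2}\\
\Phi|_{\partial\Omega}=0.\label{H3}
\end{gather}
Conditions \eqref{H1} and \eqref{H2} are those of \cite{AC}, except that we do
not require $a_i\in W^{1,0}_\infty(D)$. The compatibility condition \eqref{H3}
is not listed in \cite{AC}, but it has to be understood there. If it fails,
then no control has a weak solution and $\J$ is undefined
(Proposition~\ref{trace}). Below, $\D\to0$ means any sequence with $\tau\to0$
and $h\to0$, with no relation between the two steps.

\begin{theorem}\label{exist}
Assume \eqref{H1}--\eqref{H3}. For each $f\in\F^R$, problem \eqref{PDE} has
exactly one weak solution. The infimum $\J_*=\inf_{\F^R}\J$ is attained, so the
set $\F_*$ of optimal controls is nonempty.
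\end{theorem}

\begin{theorem}\label{main}
Assume \eqref{H1}--\eqref{H3}. For small $\tau$ and $h$, every discrete control
has exactly one discrete state, and $\I_{\D*}=\inf_{\F_\D^R}\I_\D$ satisfies
\begin{equation}\label{lim1}
\lim_{\D\to0}\I_{\D*}=\J_* .
\end{equation}
Let $[f]_{\D,\ep}\in\F^R_\D$ satisfy
$\I_\D([f]_{\D,\ep})\le\I_{\D*}+\ep_\D$, where $\ep_\D\to0$. Then
\begin{equation}\label{lim2}
\lim_{\D\to0}\J([f]_{\D,\ep})=\J_* .
\end{equation}
These controls form a weakly precompact sequence in $L_2(D)$, and every weak
limit point $f_*$ belongs to $\F_*$. For each such $f_*$, a subsequence of the
corresponding $V_\D$ converges to
$v(\cdot,\cdot\,;f_*)\in\Wo_2^{1,1}(D)\cap L_\infty(D)$ weakly in
$W_2^{1,1}(D)$, strongly in $L_2(D)$, and a.e.\ in $D$.
\end{theorem}

\section{Preliminary Results}

We write $\|\cdot\|$ for the $L_2$ norm in $x$, functions on $\Omega$ being
extended by zero, and $\|\cdot\|_\infty$ for the $L_\infty$ norm. Constants $C$
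depend on the data and on $R$, but not on $\D$ or the control. Put
$K=\sum_i\|(b_i)_{x_i}\|_\infty+\|r\|_\infty$. From now on the steps are so
small that
\begin{equation}\label{small}
2K\tau\le\bar b,\qquad h\|b_i\|_\infty\le a_0,\qquad
h\|c_i\|_\infty\le a_0\qquad(1\le i\le d).
\end{equation}
By the product rule for differences, in $G_\D\times(0,T]$ we have
\begin{equation}\label{expand}
\cL_\D w=\sum_i\bar\delta_i(a_i^\D\delta_iw)
+\sum_i\big(b_i^\D(x-he_i,t)\,\bar\delta_iw-c_i^\D\delta_iw\big)+qw,
\end{equation}
where $q=\sum_i\bar\delta_ib_i^\D-r^\D$ satisfies $|q|\le K$.

\begin{lemma}\label{solve}
{\rm(a)} If $w\in X_\D$, $x\in G_\D$ and $w(x)=\|w\|_\infty$, then
$\cL_\D w(x,t)\le K\|w\|_\infty$ for $0<t\le T$.

{\rm(b)} Every discrete control has exactly one discrete state.
\end{lemma}

\begin{proof}
(a) At $x$ we have $\delta_iw\le0\le\bar\delta_iw$. By \eqref{expand} and
\eqref{small},
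\[
\cL_\D w-qw=\frac1h\sum_i\Big[(a_i^\D-hc_i^\D)(x,t)\,\delta_iw
-(a_i^\D-hb_i^\D)(x-he_i,t)\,\bar\delta_iw\Big]\le0 .
\]

(b) Fix $k$ and define a smooth map $F:X_\D\to X_\D$ by
$F(w)=\beta_n(w)-\tau\cL_\D w(\cdot,t_k)$ on $G_\D$. The $k$th step of
\eqref{scheme} prescribes $F(u^k)$, so it suffices to show that $F$ is
bijective. Given $w_1\ne w_2$, label them so that $w=w_1-w_2$ takes the value
$\|w\|_\infty$ at some point. Evaluating there and using (a), we get
\[
\|F(w_1)-F(w_2)\|_\infty\ge(\bar b-\tau K)\|w\|_\infty
\ge\tfrac12\bar b\,\|w_1-w_2\|_\infty .
\]
Hence $F$ is injective, its range is closed, and its derivative is everywhere
invertible. By the inverse function theorem the range is also open, so it is
all of $X_\D$.
\end{proof}

\begin{proposition}\label{unique}
For each $f\in\F^R$, problem \eqref{PDE} has at most one weak solution.
\end{proposition}

\begin{proof}
Let $(v,B)$ and $(\tilde v,\tilde B)$ satisfy Definition~\ref{weakdef}, and let
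$w=v-\tilde v$. With $\lambda>0$ to be chosen, put
\[
\rho(t)=\exp\Big(\frac1{a_0}\int_0^t(\mu(s)+\lambda)\,ds\Big),\qquad
\psi(x,t)=\int_t^T\frac{w(x,s)}{\rho(s)}\,ds .
\]
Then $\psi$ is admissible in \eqref{weak}, $w=-\rho\psi_t$, and
$(\rho a_i)_t\ge\lambda\rho$. Subtract the two identities \eqref{weak} and
integrate the terms containing $c_i$ by parts:
\[
\int_D\Big[-(B-\tilde B)\psi_t+\sum_ia_iw_{x_i}\psi_{x_i}
+w\Big(\sum_i\big(b_i\psi_{x_i}-(c_i\psi)_{x_i}\big)+r\psi\Big)\Big]dx\,dt=0 .
\]
By \eqref{mono}, the first term is at least
$\bar bw^2/\rho=\bar b\rho\psi_t^2$. For the second, note that for a.e.\ $x$
the function $\rho a_i\psi_{x_i}^2$ is absolutely continuous in $t$,
nonnegative at $0$ and zero at $T$. Therefore
\[
\int_Da_iw_{x_i}\psi_{x_i}=-\frac12\int_D\rho a_i\,(\psi_{x_i}^2)_t
\ge\frac12\int_D(\rho a_i)_t\,\psi_{x_i}^2
\ge\frac\lambda2\int_D\rho\,\psi_{x_i}^2 .
\]
By \eqref{H1} and Poincar\'e's inequality, the integral of the third term over
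$\Omega$ is at least $-C_0\rho\|\psi_t\|\|\nabla\psi\|$, with $C_0>0$
independent of $\lambda$. Altogether,
\[
\int_0^T\rho\Big(\bar b\|\psi_t\|^2-C_0\|\psi_t\|\|\nabla\psi\|
+\frac\lambda2\|\nabla\psi\|^2\Big)dt\le0 .
\]
For $\lambda=C_0^2/\bar b$ the bracket is at least $\frac12\bar b\|\psi_t\|^2$.
Thus $\psi_t=0$, and so $w=0$.
\end{proof}

For the initial values we use Hardy's inequality \cite[Section 1.4.4]{Gri}: on
a bounded Lipschitz domain,
$\|w/\operatorname{dist}(\cdot,\partial\Omega)\|\le C\|\nabla w\|$ for all
$w\in\Wo_2^1(\Omega)$.

\begin{lemma}\label{initial}
We have $\|u^0-\Phi\|\le Ch$ and $\|\delta_iu^0\|\le C$.
\end{lemma}

\begin{proof}
Poincar\'e's inequality on each cube gives
$\|u^0-\Phi\|_{L_2(G_\D)}\le Ch\|\nabla\Phi\|$. Outside $G_\D$ we have $u^0=0$,
and $\|\Phi\|_{L_2(\Omega\setminus G_\D)}\le Ch\|\nabla\Phi\|$ by \eqref{strip}
and Hardy's inequality. This proves the first bound. By \eqref{H3}, the zero
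extension of $\Phi$ lies in $W_2^1(\R^d)$, so
\[
\|\delta_iu^0\|\le\|\delta_i\Phi\|+\tfrac2h\|u^0-\Phi\|
\le\|\Phi_{x_i}\|+C.\qedhere
\]
\end{proof}

\section{Discrete Energy Estimates}

We use Gronwall's lemma in the following form. If $y_k\ge0$,
$0\le\theta_k\le\frac12$, and
\begin{equation}\label{gron}
y_k-y_{k-1}\le\theta_k(1+y_k+y_{k-1})\qquad(1\le k\le n),
\end{equation}
then $1+y_k\le(1+y_0)\exp(4\sum_j\theta_j)$. Indeed, the ratio
$(1+y_k)/(1+y_{k-1})$ is at most $(1+\theta_k)/(1-\theta_k)\le e^{4\theta_k}$.

\begin{theorem}[Uniform bound]\label{max}
For small $\D$, all discrete states satisfy $\|u\|_\infty\le C$.
\end{theorem}

\begin{proof}
Let $M_k=\|u^k\|_\infty$, so that $M_0\le\|\Phi\|_\infty$. If $M_k>M_{k-1}$,
choose $x\in G_\D$ and $\sigma=\pm1$ with $\sigma u^k(x)=M_k$. By
\eqref{scheme} and Lemma~\ref{solve}(a), applied to $\sigma u^k$,
\[
\bar b(M_k-M_{k-1})\le\sigma\big(\beta_n(u^k(x))-\beta_n(u^{k-1}(x))\big)
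\le\tau(KM_k+R).
\]
So the $M_k$ satisfy \eqref{gron} with $\theta_k=C\tau$, the case
$M_k\le M_{k-1}$ being trivial.
\end{proof}

\begin{theorem}[Energy bound]\label{energy}
For small $\D$, all discrete states satisfy
\[
\max_{0\le k\le n}\sum_i\|\delta_iu^k\|^2+\int_0^T\|\bar\delta_tu\|^2dt\le C .
\]
\end{theorem}

\begin{proof}
For $w\in X_\D$ and $1\le k\le n$, let
$E_k(w)=\sum_i\int a_i^\D(x,t_k)(\delta_iw)^2dx$. Put $E_0=E_1$ and
$y_k=E_k(u^k)$. Since $\delta_iw$ is supported in $\Omega_\D$, we have
$E_k(w)\ge a_0\sum_i\|\delta_iw\|^2$. Let $\mu_1=0$ and
$\mu_k=\int_{t_{k-2}}^{t_k}\mu\,dt$ for $k\ge2$. For $k\ge2$ we have
$|a_i^\D(\cdot,t_k)-a_i^\D(\cdot,t_{k-1})|\le\mu_k$, and hence
\begin{equation}\label{shift}
E_k(u^{k-1})\le(1+\mu_k/a_0)\,y_{k-1}\qquad(1\le k\le n).
\end{equation}
By \eqref{expand} and Theorem~\ref{max}, the scheme at $t=t_k$ has the form
\[
\bar\delta_t\beta_n(u)-\sum_i\bar\delta_i(a_i^\D\delta_iu^k)=g^k
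\ \text{ in }G_\D,\qquad g^k\in X_\D,\quad\|g^k\|^2\le C(1+y_k).
\]
Let $z^k=(u^k-u^{k-1})/\tau$. Multiply by $2\tau z^k$, integrate in $x$, and
sum by parts. Since $\beta_n'\ge\bar b$ and
$2p(p-\tilde p)\ge p^2-\tilde p^2$, we obtain
\[
2\bar b\tau\|z^k\|^2+y_k-E_k(u^{k-1})\le2\tau\|g^k\|\|z^k\|
\le\bar b\tau\|z^k\|^2+C\tau(1+y_k).
\]
With \eqref{shift} this gives
\begin{equation}\label{step}
\bar b\tau\|z^k\|^2+y_k-y_{k-1}\le C(\tau+\mu_k)(1+y_k+y_{k-1}).
\end{equation}
As $\mu$ is integrable, $\sum_k(\tau+\mu_k)\le C$, and $\max_k\mu_k\to0$ as
$\tau\to0$. Also $y_0\le C$ by Lemma~\ref{initial}. Gronwall's lemma yields
$y_k\le C$, and summing \eqref{step} then bounds $\sum_k\tau\|z^k\|^2$.
\end{proof}

\begin{corollary}\label{interp}
For small $\D$, the functions $V_\D$ are uniformly bounded in $\Wo_2^{1,1}(D)$,
and
\[
\|V_\D-u\|_{L_2(D)}\le C(h+\tau),\qquad\|V_\D(\cdot,T)-u^n\|\le Ch .
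\]
\end{corollary}

\begin{proof}
A cube not contained in $\overline\Omega$ has no vertex interior to
$\Omega_\D$, so $V_\D$ vanishes on it. By continuity, $V_\D=0$ on $S$.

Averaging a step function of one variable over a moving window of one step
produces its piecewise linear interpolation. Doing so in every variable gives
\begin{equation}\label{average}
V_\D(x,t)=\int_{[0,1]^{d+1}}u(x+h\xi,\,t-\tau s)\,d\xi\,ds .
\end{equation}
Consequently $\partial_{x_i}V_\D$ is the same average of $\delta_iu$ with
$\xi_i$ set to $0$, and $\partial_tV_\D$ is the average of $\bar\delta_tu$ with
$s$ set to $0$. Minkowski's inequality and Theorems~\ref{max} and~\ref{energy}
give the bound in $W_2^{1,1}(D)$.

A shift by $h\xi_ie_i$ changes the value of $u$ by either $0$ or $h\delta_iu$.
A shift by $-\tau s$ in time changes it by either $0$ or $-\tau\bar\delta_tu$.
Shifting one variable at a time in \eqref{average} and using
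Theorem~\ref{energy}, we get the first stated estimate. The second follows in
the same way, because $u(\cdot,T-\tau s)=u^n$ for $0\le s<1$.
\end{proof}

\section{Proofs of the Main Results}

\begin{theorem}\label{approx}
Let $\D\to0$, and let $[f]_\D\in\F_\D^R$ converge to $f$ weakly in $L_2(D)$.
Then \eqref{PDE} has a weak solution $v$ with source $f$. The interpolations
$V_\D$ converge to $v$ weakly in $W_2^{1,1}(D)$ and strongly in $L_2(D)$, and
\begin{equation}\label{key}
\I_\D([f]_\D)\to\J(f).
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{unique}, it suffices to prove the assertions along some
subsequence of any given subsequence. The embedding $W_2^{1,1}(D)\subset L_2(D)$
is compact. So is the trace map $w\mapsto w(\cdot,T)\in L_2(\Omega)$, because
\[
\|w(\cdot,T)\|^2\le T^{-1}\|w\|_{L_2(D)}^2+2\|w\|_{L_2(D)}\|w_t\|_{L_2(D)}.
\]
By Corollary~\ref{interp} we may therefore assume that $V_\D\rightharpoonup v$
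in $\Wo_2^{1,1}(D)$ and
\begin{equation}\label{strong}
V_\D\to v,\quad u\to v\ \text{ in }L_2(D),\qquad
u^n\to v(\cdot,T)\ \text{ in }L_2(\Omega).
\end{equation}
Theorem~\ref{max} shows that $v\in L_\infty(D)$, and allows us to assume that
$\beta_n(u)\rightharpoonup B$ in $L_2(D)$. By Lemma~\ref{initial} we may also
assume that $u^0\to\Phi$ a.e. Then $\beta_n(u^0)\to\beta(\Phi)$ boundedly a.e.,
by \eqref{betan} and \eqref{H2}. The differences $\delta_iu$ are bounded in
$L_2(D)$ and tend to $v_{x_i}$ as distributions, hence weakly in $L_2(D)$.

For each rational $y\notin\{v^1,\dots,v^m\}$ we have
$(\beta_n(u)-\beta_n(y))(u-y)\ge0$. The first factor converges weakly in
$L_2(D)$ and the second strongly. Hence, outside a single null set,
$(B-\beta(y))(v-y)\ge0$ for all such $y$. Letting $y$ tend to $v(x,t)$ from
each side gives $\beta(v-)\le B\le\beta(v+)$, that is, $B\in\beta(v)$ a.e.

Let $\psi\in C_0^\infty(\Omega\times(-\infty,T))$. For small $\D$ it vanishes
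when $x\notin G_\D$, by \eqref{strip}. Multiply \eqref{scheme} by $\psi$,
integrate, and move the backward differences onto $\psi$:
\begin{multline*}
\int_D\Big[-\beta_n(u)\,\delta_t\psi
+\sum_i(a_i^\D\delta_iu+b_i^\D u)\,\delta_i\psi
+\Big(\sum_ic_i^\D\delta_iu+r^\D u-[f]_\D\Big)\psi\Big]dx\,dt\\
=\frac1\tau\int_0^\tau\!\!\int_\Omega\beta_n(u^0)\,\psi\,dx\,dt .
\end{multline*}
The differences of $\psi$ converge uniformly to its derivatives, and the
averaged coefficients converge in $L_2(D)$. Each term on the left thus pairs a
weakly convergent sequence with a strongly convergent one, and in the limit we
obtain \eqref{weak}. So $v$ is the weak solution. Finally, \eqref{key} follows
from \eqref{strong} and $\Gamma^\D\to\Gamma$ in $L_2(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
Given $f\in\F^R$, apply Theorem~\ref{approx} to $f^\D\to f$. We obtain a weak
solution, unique by Proposition~\ref{unique}, and
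\begin{equation}\label{recover}
\I_\D(f^\D)\to\J(f).
\end{equation}
Now let $f_j\in\F^R$ and $f_j\rightharpoonup f$ in $L_2(D)$. By \eqref{recover}
we can choose $\D_j\to0$ so that
\[
\|f_j^{\D_j}-f_j\|_{L_2(D)}+|\I_{\D_j}(f_j^{\D_j})-\J(f_j)|\le1/j .
\]
Then $f_j^{\D_j}\rightharpoonup f$, and \eqref{key} gives $\J(f_j)\to\J(f)$.
Thus $\J$ is weakly sequentially continuous on $\F^R$. This set is bounded,
closed and convex in $L_2(D)$, hence weakly sequentially compact, so $\J$
attains its infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Unique solvability of the scheme is Lemma~\ref{solve}(b). Let $[f]_{\D,\ep}$ be
as in the statement; such controls exist whenever $\ep_\D>0$. They lie in
$\F^R$, so they form a weakly precompact sequence with limit points in $\F^R$.
Applying \eqref{recover} to an optimal control gives
$\limsup\I_{\D*}\le\J_*$.

Suppose that $[f]_{\D,\ep}\rightharpoonup f_*$ along a subsequence. By
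\eqref{key} and the weak continuity of $\J$, the three quantities
\[
\I_\D([f]_{\D,\ep}),\qquad\I_{\D*},\qquad\J([f]_{\D,\ep})
\]
all tend to $\J(f_*)$ along it. Hence $\J(f_*)\le\J_*$, so $f_*\in\F_*$ and the
common limit is $\J_*$. Every subsequence contains one of this kind, which
proves \eqref{lim1} and \eqref{lim2}. Along the subsequence converging to
$f_*$, Theorem~\ref{approx} gives $V_\D\to v(\cdot,\cdot\,;f_*)$ weakly in
$W_2^{1,1}(D)$ and strongly in $L_2(D)$. A further subsequence converges a.e.
\end{proof}

Both theorems are now proved. The last proposition was not used above. It shows
that \eqref{H3} excludes no case in which Problem $\mathcal I$ is defined.

\begin{proposition}\label{trace}
Assume only \eqref{H1} and \eqref{H2}. If \eqref{PDE} has a weak solution for
some $f\in\F^R$, then $\Phi|_{\partial\Omega}=0$.
\end{proposition}

\begin{proof}
Write $v(t)=v(\cdot,t)$, which is continuous in $t$ with values in
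$L_2(\Omega)$. Taking $\psi=(1-t/\ep)_+\eta(x)$ in \eqref{weak} shows that
\[
\frac1\ep\int_0^\ep\!\!\int_\Omega(B-\beta(\Phi))\,\eta\,dx\,dt\to0
\qquad(\ep\to0)
\]
for $\eta\in\Wo_2^1(\Omega)$. Since $B$ is bounded, this extends to all
$\eta\in L_2(\Omega)$, in particular to $\eta=v(0)-\Phi$. By continuity it
remains true with $v(t)-\Phi$ in place of $\eta$. Then \eqref{mono} gives
$v(0)=\Phi$, and so $\|v(t)-\Phi\|^2\le t\|v_t\|_{L_2(D)}^2$.

On a bounded Lipschitz domain, every $w\in W_2^1(\Omega)$ satisfies
$\|w\|_{L_2(\partial\Omega)}^2\le C\|w\|\,\|w\|_{W_2^1(\Omega)}$
\cite[Section 1.5.1]{Gri}. Apply this to $w=v(t)-\Phi$, whose trace is
$-\Phi|_{\partial\Omega}$ for a.e.\ $t$:
\[
t^{-1}\|\Phi\|_{L_2(\partial\Omega)}^4
\le C\|v_t\|_{L_2(D)}^2\,\|v(t)-\Phi\|_{W_2^1(\Omega)}^2 .
\]
The right side is integrable over $(0,T)$ and $t^{-1}$ is not. Hence the trace
of $\Phi$ vanishes.
\end{proof}

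\end{document}
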